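# Debiasing Entropy Estimation under a Memory Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate the Shannon entropy of a distribution on $k$ symbols, to additive error $\varepsilon$, in one pass with $s$ bits of memory. For every $s$ above a constant multiple of $\log(k/\varepsilon)$, we show that the answer is

$$\Theta\left(\frac{k}{\varepsilon\log\min\{s,k\}}+\frac{k}{s\,\varepsilon^2}+\frac{\log^2k}{\varepsilon^2}\right).$$

The algorithm reduces bias by extrapolating across batch sizes, and the memory determines the order of extrapolation it can afford. The lower bound holds for every one-pass algorithm. At fixed accuracy, the unconstrained optimum of $O(k/\log k)$ samples is therefore attainable exactly when $s=k^{\Omega(1)}$, which answers questions of Acharya, Bhadane, Indyk and Sun. We also resolve the conjecture of Aliakbarpour, McGregor, Nelson and Waingarten that constantly many words of memory force $k/\varepsilon^2$ samples up to $\mathrm{polylog}(1/\varepsilon)$ factors. It holds when $\log k\le\mathrm{polylog}(1/\varepsilon)$. It fails for fixed $\varepsilon$, where the correct order is $k/\log\log k$.

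## 1 Introduction

This paper is about the *streaming entropy estimation* problem of Acharya et al. [2019]. An algorithm reads i.i.d. samples $X_1,\dots,X_n$ from an unknown distribution $p$ on $[k]$, keeps $s$ bits between samples, and must output $\hat H$ such that

$$\Pr\big[\,|\hat H-H(p)|\le\varepsilon\,\big]\ge\tfrac23,\qquad H(p)=\sum_{i=1}^kp_i\log\frac1{p_i}.\tag{SEE}$$

Entropy estimates underlie feature selection, decision tree induction and the learning of graphical models. The problem is also a basic test case for the statistical cost of limited memory.

Without a memory constraint, the sample complexity is $\Theta(k/(\varepsilon\log k)+\varepsilon^{-2}\log^2k)$ [Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016]. The first term comes from bias. The plug-in estimator has worst-case bias of order $k/n$, and optimal estimators save a factor $\log k$ by combining the counts of rare symbols. A small memory cannot hold those counts.

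With constantly many words of $O(\log(k/\varepsilon))$ bits, Acharya et al. [2019] solved (SEE) using $k\varepsilon^{-3}\,\mathrm{polylog}(1/\varepsilon)$ samples. They asked whether the unconstrained sample complexity can be reached in polylogarithmic space, and they asked for a lower bound on the space it requires. Aliakbarpour et al. [2022] reduced the number of samples to $k\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ and conjectured that this is optimal up to $\mathrm{polylog}(1/\varepsilon)$ factors. To our knowledge, no lower bound beyond the unconstrained one was known for these memory sizes.

**Our Contributions.** Let $n^*(k,\varepsilon,s)$ be the least number of samples with which (SEE) can be solved for all $p$, and let $\bar s=\min\{s,k\}$. We determine $n^*$ up to a constant factor (see Table 1).

**Theorem 1.** *There are absolute constants $k_0,\varepsilon_0,C_0>0$ such that, for all $k\ge k_0$, $\varepsilon\le\varepsilon_0$ and $s\ge C_0\log(k/\varepsilon)$,*

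$$n^*(k,\varepsilon,s)\asymp\frac{k}{\varepsilon\log\bar s}+\frac{k}{s\,\varepsilon^2}+\frac{\log^2k}{\varepsilon^2}.$$

The proof has three parts.

**(a)** Our starting point is the stochastic extrapolation of He and Kasiviswanathan [2023]. In conditional stochastic optimization, they cancel bias by an affine combination of estimates made at different batch sizes, and they control the added variance separately. We construct such a combination for entropy. At order $L$ it divides the bias by $L$, and its weights grow as $e^{O(L)}$.

**(b)** We implement the combination with one bit per tracked symbol. Averaging over about $\bar s$ tracked symbols absorbs the added variance for $L\asymp\log\bar s$. This gives the upper bound.

**(c)** We prove matching lower bounds. The main tool says that an $s$-bit algorithm retains about as much of a collision statistic, of any order, as it would by following $s$ symbols. The hard instance for the first term is itself built from extrapolation weights.

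| Memory | Old bounds | Our bounds |
|---|---|---|
| $O(1)$ words, fixed $\varepsilon$ | $O(k)$ and $\Omega(k/\log k)$ | $\Theta(k/\log\log k)$ |
| $O(1)$ words, $\varepsilon=k^{-\Theta(1)}$ | $k\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ and $\Omega\big(\frac{k}{\varepsilon\log k}+\frac{\log^2k}{\varepsilon^2}\big)$ | $\Theta\big(\frac{k}{\varepsilon^2\log(1/\varepsilon)}\big)$ |
| $k^\alpha$ bits, fixed $\varepsilon$ and $\alpha\in(0,1)$ | $O(k)$ and $\Omega(k/\log k)$ | $\Theta\big(\frac{k}{\alpha\log k}\big)$ |

*Table 1: Samples needed for (SEE). The old upper bounds are from Acharya et al. [2019] and Aliakbarpour et al. [2022]. The old lower bounds are those for unlimited memory.*

Appendix A discusses other related work and the origins of the techniques we use.

**Notation.** Logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Also $x_+=\max\{x,0\}$ and $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

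**Definition 1** ($s$-bit algorithm). An $s$-bit algorithm has a state in $\{0,1\}^s$. On each sample it applies a randomized map to the state and the sample to obtain the next state. Its output is a function of the final state. The maps may depend on $k,\varepsilon,s$.

Our algorithm stores its clock and its hash seeds in the state. Our lower bounds hold even if the clock and an unlimited random string are free.

## 2 Extrapolation as a Tool for Entropy Estimation

In this section we ignore memory and deal only with bias. The proof is in Appendix B.

Let $U_t$ be the number of symbols of $[k]$ that do not occur among $X_1,\dots,X_t$, and let $u_t=\mathbb EU_t=\sum_i(1-p_i)^t$. The series $\log(1/x)=\sum_{t\ge1}(1-x)^t/t$ gives

$$H(p)=\sum_{t\ge1}\frac{u_t-u_{t+1}}t.\tag{1}$$

A batch of size $m$ therefore yields the estimate $\hat H_m=\sum_{t<m}(U_t-U_{t+1})/t$. Its mean falls short of $H(p)$ by

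$$R_m=\sum_{t\ge m}\frac{u_t-u_{t+1}}t\le\frac km.$$

Our goal is the following.

> Cancel most of $R_m$ using only batches of size at most $m$.

For a smooth function $q$ of a mean, the second-order operator of He and Kasiviswanathan [2023] gives weight $2$ to the plug-in estimate at batch size $2b$ and weight $-1$ to the one at batch size $b$. Their weights cancel Taylor terms of $q$. Since $x\log x$ is not smooth at zero, we choose our weights by uniform polynomial approximation.

**Proposition 2** (Order-$L$ Guarantee). *Let $L\ge4$ and $b\ge1$ be integers, and let $m=Lb$. There are weights $\omega_0,\dots,\omega_L$, depending only on $L$ and $b$, such that for every $p$,*

$$\Big|R_m-\sum_{j=0}^L\omega_ju_{jb}\Big|\lesssim\frac k{mL},\qquad\sum_{j=0}^L|\omega_j|\lesssim\frac{11^L}m.$$

*The numbers $m\omega_j$ can be written with $O(L^2)$ bits in total.*

The extrapolated estimate is $\hat H_m+\sum_j\omega_jU_{jb}$. Since $U_t-U_{t+1}=t(\hat H_{t+1}-\hat H_t)$, it is an affine combination of $\hat H_1,\dots,\hat H_m$ plus a known constant. It is also a sum over symbols, and each summand depends only on when its symbol first appears. This is what suits it to a small memory.

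## 3 Applying Extrapolation in the Streaming Problem

We now turn the extrapolated estimate into a streaming algorithm. Proofs are in Appendix C. By padding the alphabet, we assume that $k$ is a power of two. An integer $w\in[2,k]$ controls the memory.

For $T$ a power of two, let

$$H^{(T)}=\sum_{t=T}^{2T-1}\frac{u_t-u_{t+1}}t.$$

If $m$ is a power of two, then (1) becomes $H(p)=\sum_{T<m}H^{(T)}+R_m$. We estimate each term from its own *windows* of fresh samples. Within a window, small randomized *trackers* run in parallel, and we average their outputs.

**Trackers for $H^{(T)}$.** The window has $2T$ samples. A symbol has *score* $T/t$ if it first appears at position $t+1$ with $T\le t<2T$, and score $0$ otherwise. Scores lie in $[0,1]$, and their sum over all symbols has mean $TH^{(T)}$.

- *Short windows, $T<k/w$.* We use one tracker. It draws $t$ uniformly from $\{T,\dots,2T-1\}$ and stores $X_{2T-t}$. It outputs $T/t$ if that symbol does not occur again in the window, and $0$ otherwise.

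- *Middle windows, $k/w\le T<k$.* Let $B=k/T$ and identify $[k]$ with $[B]\times[T]$. A tracker draws a 3-wise independent hash function $h:[B]\to[T]$ and watches the $B$ symbols $(a,h(a))$. A *list tracker* outputs the total score of the first $\lceil\sqrt B\rceil$ distinct watched symbols to appear. A *bitmap tracker* outputs the total score of the remaining watched symbols. We add the average of $\lceil w/B^{3/4}\rceil$ list trackers to the average of $\lceil w/B\rceil$ bitmap trackers.

- *Long windows, $T\ge k$.* We use $w$ trackers. Each watches one uniformly random symbol and outputs $k/T$ times its score.

**Trackers for $R_m$.** The window has $m=Lb$ samples, and we use $w$ trackers. Each watches one uniformly random symbol $i$ and outputs

$$k\sum_{j=0}^L\omega_j\,\mathbf 1\big[i\notin\{X_1,\dots,X_{jb}\}\big].$$

The seeds of trackers that are averaged together need only be pairwise independent.

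**Lemma 3** (Bias and Variance of the Trackers). *The window estimate of $H^{(T)}$ is unbiased and has variance $O(V_T)$, where*

$$TV_T=\begin{cases}T&\text{if }T<k/w,\\ (k/w)(T/k)^{1/4}+1&\text{if }k/w\le T<k,\\ (k/w)(k/T)&\text{if }T\ge k.\end{cases}$$

*The window estimate of $R_m$ has bias $O(k/(mL))$ and standard deviation $O(11^Lk/(m\sqrt w))$. Apart from a clock, an accumulator and the weights, each window uses $O(w+\log k)$ bits.*

**Algorithm 1** (Extrapolated streaming estimator)

1. **Input:** $k,\varepsilon,w$. Below, $C$ is a large absolute constant.
2. Let $L$ be the largest power of two not exceeding $\max\{4,(\log w)/8\}$. Let $m$ be the least power of two with $m\ge Ck/(\varepsilon L)$. Set $S=\sum_{T<m}\sqrt{TV_T}$ and $\hat H=0$.
3. **For** $T=1,2,4,\dots,m/2$: average $r_T=\lceil CS\varepsilon^{-2}\sqrt{V_T/T}\,\rceil$ independent window estimates of $H^{(T)}$, and add the result to $\hat H$.
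4. Add one window estimate of $R_m$ to $\hat H$.
5. **Output:** $\hat H$.

**Theorem 4** (Upper Bound). *For $\varepsilon\in(0,1]$ and $2\le w\le k$, Algorithm 1 solves (SEE) with $O(w+\log(k/\varepsilon))$ bits. The number of samples it uses is*

$$O\left(\frac k{\varepsilon\log w}+\frac k{w\,\varepsilon^2}+\frac{\log^2k}{\varepsilon^2}\right).$$

## 4 Applying Extrapolation in the Lower Bounds

We now show that both memory-dependent terms are necessary. Proofs are in Appendix D.

We work with Poisson streams. Let $N_i$, for at most $k$ symbols $i$, be independent unit-rate Poisson processes on $[0,\lambda]$. Put $\tilde N_i(t)=N_i(t)-t$ and define the iterated integrals

$$I_{i,0}=1,\qquad I_{i,j}(t)=\int_0^tI_{i,j-1}(u-)\,d\tilde N_i(u).$$

We abbreviate $I_{i,j}=I_{i,j}(\lambda)$. This variable is a centered count of the $j$-fold collisions of symbol $i$, and $\mathbb EI_{i,j}^2=\lambda^j/j!$. If the rate of symbol $i$ is multiplied by $1+\rho\ge0$, the likelihood ratio has the standard expansion

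$$(1+\rho)^{N_i(\lambda)}e^{-\rho\lambda}=\sum_{j\ge0}\rho^jI_{i,j},\tag{2}$$

which converges in $L^2$.

**Definition 2** ($s$-bit process). An $s$-bit process $(M_t)$ has at most $2^s$ states and a fixed initial state. At each arrival it is updated by a fixed map of the state and the arriving symbol. It may also be updated by fixed maps at finitely many fixed times.

**Lemma 5** (Memory Bound). *Let $(M_t)$ be an $s$-bit process. Then*

$$\sum_i\big\|\mathbb E[I_{i,1}\mid M_\lambda]\big\|_2^2\le20(1+\lambda)\bar s.\tag{3}$$

*Moreover, for all $j\ge2$ and all constants $d_i\in[-1,1]$,*

$$\Big\|\mathbb E\Big[\sum_id_iI_{i,j}\Bigm|M_\lambda\Big]\Big\|_2^2\le20(1+\lambda)\bar s\,\frac{\lambda^{j-1}}{(j-1)!}.\tag{4}$$

With unlimited memory, the left side of (4) can be $k\lambda^j/j!$. So from order two onward, the memory size takes the place of the alphabet size. To exploit this, we need two distributions of rates whose expansions (2) differ only at high orders. The positive and negative parts of an extrapolation formula provide them.

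**Lemma 6** (Hard Priors). *For every integer $L\ge1$ there are distributions $\pi_0,\pi_1$ on $[0,L^2]$ with equal moments up to order $L+1$ and mean $O(1)$, such that*

$$\mathbb E_{\pi_1}[x\log x]-\mathbb E_{\pi_0}[x\log x]\gtrsim1.$$

The next two theorems assume that $k\ge k_0$, $\varepsilon\le\varepsilon_0$ and $s\ge\log(k/\varepsilon)$.

**Theorem 7** (Cost of Bias). *Every $s$-bit algorithm for (SEE) uses $n\gtrsim k/(\varepsilon\log\bar s)$ samples.*

**Theorem 8** (Cost of Variance). *Every $s$-bit algorithm for (SEE) satisfies $\lceil n/k\rceil\gtrsim1/(s\varepsilon^2)$.*

In the instance for Theorem 8, a random half of the symbols is heavier than the rest by a constant factor. Estimating the entropy amounts to estimating that factor within $O(\varepsilon)$. We show that each stretch of about $k$ samples contributes only $O(s)$ Fisher information about it to the memory.

## 5 Applications

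### 5.1 Constantly Many Words of Memory

**Corollary 9.** *For $s\asymp\log(k/\varepsilon)$ in the range of Theorem 1,*

$$n^*\asymp\frac k{\varepsilon\log\log(k/\varepsilon)}+\frac k{\varepsilon^2\log(k/\varepsilon)}+\frac{\log^2k}{\varepsilon^2}.$$

For $\varepsilon\ge1/k$ this is a direct substitution. For $\varepsilon<1/k$, the third term dominates the first both here and in Theorem 1.

The second term proves the conjecture of Aliakbarpour et al. [2022] whenever $\log k\le\mathrm{polylog}(1/\varepsilon)$. For fixed $\varepsilon$ the conjecture predicts $\Omega(k)$ samples, whereas $O(k/\log\log k)$ suffice.

### 5.2 The Memory of Sample-Optimal Estimators

**Corollary 10.** *Fix $\varepsilon\le\varepsilon_0$. Then $O(k/\log k)$ samples suffice if and only if $s=k^{\Omega(1)}$.*

Thus $k^\alpha$ bits suffice for sample optimality for every fixed $\alpha>0$, and polylogarithmic space does not. This answers both questions of Acharya et al. [2019].

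## 6 Concluding Remarks

We determined the sample complexity of one-pass entropy estimation for all memory sizes from constantly many words upward. The logarithmic saving over the plug-in estimator is the affordable order of extrapolation, and that order is $\Theta(\log\bar s)$. Our results concern one pass and constant success probability, and we have not optimized constants. Lemma 5 does not involve entropy, so it may also be useful for support size and other symmetric properties.

## A Missing Details from Section 1

### A.1 Other Related Work

**Streaming and limited memory.** Worst-case streaming algorithms, such as that of Harvey et al. [2008], approximate the empirical entropy and so inherit its bias. Crouch et al. [2016] study sample–memory trade-offs for the collision probability. Diakonikolas et al. [2019] prove such trade-offs for uniformity testing. Their general bound yields $n\gtrsim k/(s\varepsilon)$ for entropy, which does not exceed the unconstrained bound once $s\ge\log k$. Berg et al. [2024] survey the area.

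**Bias correction.** The series (1) underlies the estimators of Zhang [2012] and Chao et al. [2013], and the latter also correct for its tail. Extrapolating the number of observed symbols goes back to Good and Toulmin [1956], and its optimal range was found by Orlitsky et al. [2016]. Polynomial approximation is the basis of the estimators of Jiao et al. [2015] and Wu and Yang [2016]. Aliakbarpour et al. [2022] also use a bias correction, applied to estimates of $\log(1/p_i)$. Our short-window tracker follows Alon et al. [1999], and our allocation of samples across scales follows Giles [2008].

**Lower bound techniques.** Moment-matched priors are standard for entropy [Wu and Yang, 2016]. Using squares as interpolation nodes comes from work on approximate degree [Špalek, 2008]. Hiding one coordinate among many is the direct-sum idea of Bar-Yossef et al. [2004]. Controlling conditional means by the information in the memory, one step at a time, follows Diakonikolas et al. [2019]. In Theorem 8 we condition on auxiliary randomness to remove a constant correlation, which is inspired by Hadar et al. [2019].

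## B Missing Details from Section 2

We use the following Jackson-type theorem [Ditzian and Totik, 1987, Theorems 2.1.1 and 7.2.1]. Suppose $r$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $y(1-y)|r''(y)|\le A$. Then for every $L\ge4$, some polynomial of degree at most $L$ is uniformly within $O(A/L^2)$ of $r$.

**Proof of Proposition 2.** Summation by parts gives

$$R_m=\frac{u_m}m-\sum_{t>m}\frac{u_t}{t(t-1)}=\sum_{i=1}^kf(y_i),$$

where $y_i=(1-p_i)^b$ and

$$f(y)=\frac{y^L}m-r(y),\qquad r(y)=\sum_{t>m}\frac{y^{t/b}}{t(t-1)}.$$

We have $0\le r\le1/m$ on $[0,1]$. For $y\in(0,1)$,

$$0\le r''(y)=\frac1{b^2}\sum_{t>m}\frac{t-b}{t-1}\,y^{(t-2b)/b}\le\frac1{b^2(1-y^{1/b})}\le\frac1{b(1-y)}.$$

Hence some polynomial $P(y)=\sum_{j\le L}\omega_jy^j$ is within $O(1/(bL^2))=O(1/(mL))$ of $f$ on $[0,1]$. Since $\sum_iy_i^j=u_{jb}$, the first claim follows.

Next, $|P|\lesssim1/m$ on $[0,1]$. Interpolate $P$ at the nodes $0,1/L,\dots,1$. The coefficients of the $j$th Lagrange basis polynomial have absolute sum at most $(2L)^L/(j!(L-j)!)$. Summing over $j$ gives $(4L)^L/L!\le11^L$, which proves the second claim.

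Finally, round each $m\omega_j$ to a multiple of $L^{-2}$. This changes $P$ by $O(1/(mL))$ on $[0,1]$ and leaves $O(L)$ bits per weight. $\square$

## C Upper Bound Proofs from Section 3

**Proof of Lemma 3.**

*Memory.* A seed in $\mathbb F_k^3$ specifies a polynomial of degree at most two. Keeping $\log_2T$ bits of its values gives a 3-wise independent hash function into $[T]$. The first coordinate of a seed gives a uniform symbol.

Each average involves at most $k$ trackers, so we index them by distinct elements $j\in\mathbb F_k$. Tracker $j$ receives the seed $\alpha+j\alpha'$, where $\alpha,\alpha'$ are independent and uniform in $\mathbb F_k^3$. These seeds are uniform and pairwise independent, and they take $O(\log k)$ bits in total.

The short-window tracker needs $O(\log k)$ bits. A tracker of one symbol needs one bit. A list tracker needs $O(\sqrt B\log B)=O(B^{3/4})$ bits, and a bitmap tracker needs $B$ bits. Each contribution goes into the common accumulator as soon as it is determined. Since $B\le w$, the total is $O(w+\log k)$.

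*Means.* The short-window tracker has mean $\sum_{t=T}^{2T-1}t^{-1}\sum_ip_i(1-p_i)^t=H^{(T)}$. In a middle window, each symbol is watched with probability $1/T$. A list tracker and a bitmap tracker with the same seed together output the total watched score, so their means add up to $H^{(T)}$. The long-window tracker has mean $H^{(T)}$ by construction. The tracker for $R_m$ has mean $\sum_j\omega_ju_{jb}$, and Proposition 2 bounds its bias.

*Variances.* Let $Y$ be the output of one tracker, and let $\bar Y=\mathbb E[Y\mid\text{window}]$. By pairwise independence, the average of $J$ trackers has variance at most

$$\mathbb EY^2/J+\operatorname{Var}\bar Y.\tag{5}$$

We also have $\operatorname{Var}U_t\le k$. Indeed, the inequality $(1-p_i-p_j)^t\le(1-p_i)^t(1-p_j)^t$ shows that the indicators in $U_t$ are negatively correlated.

In a short window, $Y\in[0,1]$, so the variance is at most $1$.

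In a long window, $|Y|\le k/T$. Moreover, $\bar Y=\sum_{t=T}^{2T-1}(U_t-U_{t+1})/t$ is a combination of the $U_t$ whose coefficients have absolute sum $2/T$. So (5) is at most $k^2/(wT^2)+4k/T^2\lesssim k^2/(wT^2)$.

For $R_m$, the same argument bounds (5) by $(\sum_j|\omega_j|)^2(k^2/w+k)$, which gives the claim.

In a middle window, let $Z$ be the number of watched symbols that appear. Given the window, $Z$ is a sum of $B$ indicators that are 3-wise independent, and its mean is at most $2$. Thus $\mathbb EZ^3\lesssim1$. A list tracker has $Y\le Z$, so $\mathbb EY^2\lesssim1$. A bitmap tracker has $Y\le Z\mathbf 1[Z>\sqrt B]$, so $\mathbb EY^2\lesssim B^{-1/2}$. For both types, the first term of (5) is $O(B^{3/4}/w)$.

For the second term, change one sample in the window. This affects the first appearances of at most two symbols. The output $Y$ is unchanged unless one of them is watched, which has probability at most $2/T$. In that case only $O(1)$ scores enter the sum, leave it or change. So $\bar Y$ changes by $O(1/T)$, and the Efron–Stein inequality gives $\operatorname{Var}\bar Y\lesssim1/T$. Multiplying $B^{3/4}/w+1/T$ by $T$ gives the stated bound. $\square$

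**Proof of Theorem 4.** Our choice of $L$ satisfies $L\asymp\log w$ and $L\,11^L\lesssim\sqrt w$. For large $C$ we have $m\ge L$, so $b=m/L$ is an integer. By Lemma 3, both the bias and the standard deviation of the estimate of $R_m$ are $O(k/(mL))=O(\varepsilon/C)$.

The other estimates are unbiased and independent. Their total variance is

$$O\Big(\sum_TV_T/r_T\Big)=O(\varepsilon^2/C).$$

For large $C$, Chebyshev's inequality gives error at most $\varepsilon/2$ with probability at least $2/3$.

Summing a geometric series in each range of Lemma 3 gives $S\lesssim\sqrt{k/w}+\log k$. The number of samples is therefore

$$m+\sum_{T<m}2Tr_T\lesssim m+\frac{S^2}{\varepsilon^2}\lesssim\frac k{\varepsilon\log w}+\frac k{w\varepsilon^2}+\frac{\log^2k}{\varepsilon^2}.$$

The algorithm performs $\mathrm{poly}(k/\varepsilon)$ additions of numbers of size at most $\mathrm{poly}(k/\varepsilon)$. So $O(\log(k/\varepsilon))$ bits suffice for the counters and for an accumulator with total rounding error at most $\varepsilon/2$. The precomputed weights take $O(L^2)=O(w)$ bits, and the trackers' memory is reused between windows. $\square$

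## D Lower Bound Proofs from Section 4

We prove the two lemmas in Appendix D.1, and Theorems 7 and 8 in Appendices D.2 and D.3. Appendix D.4 completes the proof of Theorem 1.

### D.1 Helpful Lemmas

**Proof of Lemma 5.** Let

$$\mu_{i,j}(t)=\mathbb E[I_{i,j}(t)\mid M_t],\qquad Q_j(t)=\sum_i\mathbb E\mu_{i,j}(t)^2.$$

Write $\mu_i=\mu_{i,1}$ and $A=1+\lambda$. We first show that $Q_1(t)\le20A\bar s$ for all $t\le\lambda$. The bound $Q_1(t)\le kt$ is immediate, so it suffices to prove $Q_1(t)\le20As$.

*Step 1: moderate values.* A distribution with mean $t+x$ has relative entropy at least

$$(t+x)\log(1+x/t)-x\ge\frac{x^2}{2(t+|x|)}$$

with respect to $\mathrm{Poi}(t)$. The counts $N_i(t)$ are independent, so their mutual informations with $M_t$ sum to at most the entropy of $M_t$. Therefore

$$\sum_i\mathbb E\,\frac{\mu_i(t)^2}{2(t+|\mu_i(t)|)}\le s.$$

The fraction increases with $|\mu_i(t)|$, and $t\le A$. Hence

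$$\sum_i\mathbb E\min\{|\mu_i(t)|,2A\}^2\le6As,\qquad\sum_i\Pr[\mu_i(t)\ge A]\le\frac{4s}A.\tag{6}$$

*Step 2: large values.* Let $\phi(x)=(x-2A)_+^2$. Fix times $u<u+h\le t$ and put $\xi=\tilde N_i(u+h)-\tilde N_i(u)$. The state $M_{u+h}$ is a function of $M_u$ and the arrivals in $(u,u+h]$, and these arrivals are independent of the past. So

$$\mu_i(u+h)=\mathbb E[\mu_i(u)+\xi\mid M_{u+h}].$$

Jensen's inequality gives $\mathbb E\phi(\mu_i(u+h))\le\mathbb E\phi(\mu_i(u)+\xi)$.

For every $x$ we have $\mathbb E\phi(x+\xi)\le\phi(x)+h$, since $\phi'$ is 2-Lipschitz and $\xi$ has mean $0$ and variance $h$. For $x<A$ we have the better bound $\mathbb E\phi(x+\xi)\le\mathbb E(\mathrm{Poi}(h)-1)_+^2\le h^2$. By (6),

$$\sum_i\mathbb E\phi(\mu_i(u+h))\le\sum_i\mathbb E\phi(\mu_i(u))+\frac{4sh}A+kh^2.$$

Sum over a grid of mesh $h$ and let $h\to0$. This gives $\sum_i\mathbb E\phi(\mu_i(t))\le4st/A\le4s$.

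Since $\mu_i(t)\ge-A$, we have $\mu_i^2\le2\min\{|\mu_i|,2A\}^2+2\phi(\mu_i)$. Thus $Q_1(t)\le12As+8s\le20As$, which proves (3).

*Step 3: higher orders.* Let $g$ be any function of $M_t$. Let $D_{i,u}g$ be the change in $g$ caused by inserting an arrival of symbol $i$ at time $u$. For every square-integrable predictable process $\psi$, Mecke's formula [Last and Penrose, 2017, Theorem 4.1] gives

$$\mathbb E\Big[g\int_0^t\psi(u)\,d\tilde N_i(u)\Big]=\int_0^t\mathbb E[\psi(u)D_{i,u}g]\,du.$$

The variable $D_{i,u}g$ depends on the past only through $M_{u-}$. So the right side is unchanged if $\psi(u)$ is replaced by the predictable process $\mathbb E[\psi(u)\mid M_{u-}]$.

Take $\psi(u)=I_{i,j-1}(u-)$ and call the replacement $\bar\psi_i(u)$. For almost every $u$, it equals $\mu_{i,j-1}(u)$ almost surely. Since $g$ is arbitrary,

$$\mathbb E\Big[\sum_id_iI_{i,j}(t)\Bigm|M_t\Big]=\mathbb E\Big[\sum_id_i\int_0^t\bar\psi_i\,d\tilde N_i\Bigm|M_t\Big].$$

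The stochastic integrals for different symbols are orthogonal. The Itô isometry now yields

$$\Big\|\mathbb E\Big[\sum_id_iI_{i,j}(t)\Bigm|M_t\Big]\Big\|_2^2\le\int_0^t\sum_id_i^2\,\mathbb E\mu_{i,j-1}(u)^2\,du.\tag{7}$$

Apply (7) to each coordinate vector $d$ and sum. This gives $Q_j(t)\le\int_0^tQ_{j-1}(u)\,du$, so by induction $Q_j(t)\le20A\bar s\,t^{j-1}/(j-1)!$. One more application of (7), with the given $d$, proves (4). $\square$

**Proof of Lemma 6.** Take the $L+2$ nodes $\mathcal V=\{\frac13,\frac23\}\cup\{1,4,\dots,L^2\}$. The weights that extrapolate from $\mathcal V$ to $0$ are

$$\ell_v=\prod_{v'\in\mathcal V\setminus\{v\}}\frac{v'}{v'-v}.$$

Thus the signed measure $\sigma=\delta_0-\sum_v\ell_v\delta_v$ annihilates all polynomials of degree at most $L+1$.

The weights at $\frac13$ and $\frac23$ are $O(1)$ because $\sum_ii^{-2}$ converges. For the other nodes,

$$\prod_{i\le L,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$

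The factors from $\frac13$ and $\frac23$ then give $|\ell_{j^2}|\lesssim j^{-4}$. So $|\sigma|$ has total mass $O(1)$ and first moment $O(1)$.

For $u>0$, the function

$$x\mapsto\frac1{x+u}\Big(1-\prod_v\frac{v-x}{v+u}\Big)$$

is a polynomial of degree $L+1$ that agrees with $1/(x+u)$ on $\mathcal V$. It follows that $\int\frac u{x+u}\,d\sigma(x)=\prod_v\frac v{v+u}$. We combine this with the identity

$$x\log x=\int_0^\infty\Big(\frac x{1+u}-1+\frac u{x+u}\Big)du$$

to obtain

$$\int x\log x\,d\sigma=\int_0^\infty\prod_v\frac v{v+u}\,du\ge\int_0^\infty e^{-u\sum_v1/v}\,du\ge\frac17.$$

The positive and negative parts of $\sigma$ have the same mass, which is between $1$ and $O(1)$. Normalizing them gives $\pi_1$ and $\pi_0$. $\square$

**Running an algorithm on a Poisson stream.** Suppose the symbols arrive as independent Poisson processes. In order of arrival, they are i.i.d. with probabilities proportional to the rates. We feed them to the algorithm and freeze it after $n$ arrivals.

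We may assume that $n\le\mathrm{poly}(k/\varepsilon)$, since otherwise there is nothing to prove. Including the clock in the state then gives $O(s)$ bits in total. For each value of the random string, the state is an $O(s)$-bit process. We bound the distinguishing advantage for each such value and then average.

### D.2 Proof of Theorem 7

If $\varepsilon<1/k$, the claim follows from the bound $n\gtrsim\varepsilon^{-2}\log^2k$ in Appendix D.4. So assume that $\varepsilon\ge1/k$. Let

$$L=\lceil C\log\bar s\rceil,\qquad\lambda=L/12,\qquad n_0=\frac{ck}{\varepsilon L},$$

where $C$ is large and $c$ is small. Suppose that $n\le n_0/2$.

**The instance.** Assign the following roles to distinct symbols uniformly at random, and give all other symbols rate zero.

- There are $\lfloor k/2\rfloor$ *active* symbols. Under hypothesis $a\in\{0,1\}$, each has mean count $x/(12L)$, with $x\sim\pi_a$ drawn independently. These means lie in $[0,\lambda]$.
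- There are $\kappa=\lceil k/L^2\rceil$ *cover* symbols, each with mean count $\lambda$.
- There is one *heavy* symbol, with mean count $n_0$.

**The entropies differ.** Let $\lambda_i$ denote the mean counts of the active and cover symbols. Put $F=\sum_i\lambda_i$ and $G=\sum_i\lambda_i\log\lambda_i$. The sampled distribution has entropy

$$\Phi(F,G)=\log(n_0+F)-\frac{n_0\log n_0+G}{n_0+F}.$$

By Lemma 6, $\mathbb EF=O(k/L)$ is the same under both hypotheses, while the two values of $\mathbb EG$ differ by $\Omega(k/L)$. If $\varepsilon_0$ is small in terms of $c$, then $n_0\ge\max\{\mathbb EF,k/L\}$. The two values of $\Phi(\mathbb EF,\mathbb EG)$ then differ by $\Omega(k/(Ln_0))$, which is at least $4\varepsilon$ for small $c$.

By Chebyshev's inequality, $F$ and $G$ are within $O(\sqrt kL^2)$ of their means with probability at least $0.99$. We have $L\lesssim\log k$, $k/L\le n_0\le k^2$ and $|G|\lesssim kL^2$. So both partial derivatives of $\Phi$ are $O(\log^3k/n_0)$. The entropy is therefore within $O(\varepsilon\log^6k/\sqrt k)\le\varepsilon/2$ of $\Phi(\mathbb EF,\mathbb EG)$, for $k\ge k_0$.

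The stream has at least $n$ arrivals with probability at least $0.99$. Thresholding the output thus gives a function $f\in\{0,1\}$ of the final state whose means under the two hypotheses differ by at least $1/4$.

**The algorithm cannot distinguish them.** Switch the active symbols from $\pi_0$ to $\pi_1$ one at a time, and consider a single switch. Let $\mathcal S$ consist of the switched symbol and the cover symbols. Condition on the set $\mathcal S$ and on all arrivals of symbols outside $\mathcal S$. Those arrivals become updates at fixed times, as Definition 2 allows. The switched symbol is uniform in $\mathcal S$.

Let $\mathbb E_*$ denote expectation when every symbol of $\mathcal S$ has mean count $\lambda$. Relative to this law, the switched symbol has its rate multiplied by $1+\rho$, where $\rho=x/L^2-1\in[-1,0]$. By (2), the switch changes the mean of $f$ by

$$\frac1{\kappa+1}\sum_{j\ge0}\big(\mathbb E_{\pi_1}\rho^j-\mathbb E_{\pi_0}\rho^j\big)\,\mathbb E_*\Big[f\sum_{i\in\mathcal S}I_{i,j}\Big].$$

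The terms with $j\le L+1$ vanish. For larger $j$,

$$\frac{\lambda^{j-1}}{(j-1)!}\le\Big(\frac e{12}\Big)^{j-1}\le4^{-(j-1)}.$$

By Cauchy–Schwarz and (4), the change is $O(\kappa^{-1}\sqrt{L\bar s}\,2^{-L})$. The total over all switches is $O(L^{5/2}\sqrt{\bar s}\,2^{-L})$. For large $C$ this is less than $1/4$, a contradiction. $\square$

### D.3 Proof of Theorem 8

**The instance.** Let $z_1,\dots,z_k$ be independent fair bits. For $\theta\in[\frac12,1]$, put $\beta=2-\theta/2$ and give symbol $i$ the rate $\beta+\theta z_i$. Run the stream for $J=\lceil n/k\rceil$ periods of unit length. With probability at least $0.99$, there are at least $n$ arrivals and the fraction of ones in $z$ lies in $[\frac14,\frac34]$.

The sampled distribution $p_{z,\theta}$ is proportional to $e^{\eta z_i}$, where $\eta=\log(1+\theta/\beta)$. The derivative of its entropy in $\eta$ is $-\eta\operatorname{Var}_{i\sim p_{z,\theta}}(z_i)$. For balanced $z$, the quantities $\eta$, $d\eta/d\theta$ and this variance are all $\Omega(1)$. So for a suitable constant $C$, the entropies at $\theta_0=\frac12$ and $\theta_1=\frac12+C\varepsilon$ differ by more than $2\varepsilon$.

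Let $f$ indicate that the output is closer to $H(p_{z,\theta_1})$ than to $H(p_{z,\theta_0})$. It is a function of $z$ and the final state, and $\mathbb E_{\theta_1}f-\mathbb E_{\theta_0}f\ge1/4$. The theorem follows once we show, for every $\theta$, that

$$\Big|\frac d{d\theta}\mathbb E_\theta f\Big|\lesssim\sqrt{sJ}.\tag{8}$$

**Reduction to one period.** Let $K_{i,l}$ be the count of symbol $i$ in period $l$. Differentiating the likelihood gives

$$\frac d{d\theta}\mathbb E_\theta f=\sum_{l=1}^J\mathbb E[fS_l],\qquad S_l=\sum_i\Big(z_i-\frac12\Big)\Big(\frac{K_{i,l}}{\beta+\theta z_i}-1\Big).$$

Let $M_l$ be the state after period $l$, and put

$$g_l=\mathbb E[f\mid z,M_l]-\mathbb E[f\mid z,M_{l-1}].$$

Given $z$, the periods are independent and $S_l$ has mean zero. Hence $\mathbb E[fS_l]=\mathbb E[g_lS_l]$. The $g_l$ are martingale differences, so $\sum_l\|g_l\|_2^2\le1$. By Cauchy–Schwarz, (8) follows from the bound

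$$|\mathbb E[gS_l]|\lesssim\sqrt s\,\|g\|_2\quad\text{for every function }g\text{ of }(z,M_{l-1},M_l).\tag{9}$$

We now fix $l$ and prove (9).

**Rewriting the score.** Generate the arrivals of symbol $i$ in period $l$ as the union of a *background* process of rate $\beta$ and an *extra* process of rate $\theta z_i$. Let $\nu_i$ be the number of extra arrivals of $i$, and let $W$ record all extra arrivals. The background is independent of $(z,W,M_{l-1})$.

If $N_i$ is the background count, its first two iterated integrals are

$$I_{i,1}=N_i-\beta,\qquad I_{i,2}=\tfrac12\big((N_i-\beta)^2-N_i\big).$$

Let $\Delta$ be the forward difference operator. For every bounded function $\Gamma$, Poisson summation by parts gives

$$\mathbb E[\Gamma(N_i)I_{i,j}]=\frac{\beta^j}{j!}\,\mathbb E[\Delta^j\Gamma(N_i)],\qquad j=1,2.\tag{10}$$

Fix $i$. The algorithm sees only the union of the two processes. So there are functions $\Gamma_0,\Gamma_1$ with

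$$\mathbb E[g\mid z_i,\nu_i,N_i]=\Gamma_{z_i}(\nu_i+N_i).$$

Put $\gamma_\zeta(r)=\mathbb E\Gamma_\zeta(r+N_i)$ for $\zeta\in\{0,1\}$, and let $\nu\sim\mathrm{Poi}(\theta)$. Apply the first-order case of (10) to the total count of $i$. This shows that the $i$th term of $\mathbb E[gS_l]$ is

$$\tfrac14\big(\mathbb E\Delta\gamma_1(\nu)-\Delta\gamma_0(0)\big)=\tfrac14\big(\Delta\gamma_1(0)-\Delta\gamma_0(0)\big)+\tfrac14\sum_{r\ge0}\Pr[\nu>r]\,\Delta^2\gamma_1(r).\tag{11}$$

Let $\tau(r)=\Pr[\nu>r]/\Pr[\nu=r]$, which is at most $e^\theta-1$. Define

$$a_i=\tfrac12\mathbf 1[\nu_i=0]\big(e^\theta z_i-(1-z_i)\big),\qquad d_i=\tfrac12z_i\,\tau(\nu_i).$$

Then $|a_i|\le2$ and $0\le d_i\le1$. By (10), the two terms on the right of (11) equal $\beta^{-1}\mathbb E[ga_iI_{i,1}]$ and $2\beta^{-2}\mathbb E[gd_iI_{i,2}]$. Therefore

$$\mathbb E[gS_l]=\frac1\beta\,\mathbb E\Big[g\sum_ia_iI_{i,1}\Big]+\frac2{\beta^2}\,\mathbb E\Big[g\sum_id_iI_{i,2}\Big].\tag{12}$$

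The factor $e^\theta$ in $a_i$ ensures that $\mathbb E[a_i\mid W]=0$. Given $W$, the $a_i$ are also independent.

**The second term of (12).** Condition on $(z,W,M_{l-1})$. The $d_i$ are now constants, and $g$ is a function of $M_l$. After rescaling time, the state is an $O(s)$-bit process driven by the background, with $\lambda=\beta\le2$. By (4) and Cauchy–Schwarz, this term is $O(\sqrt s\,\|g\|_2)$.

**The first term of (12).** Let $v$ be the vector with coordinates $v_i=\mathbb E[I_{i,1}\mid W,M_{l-1},M_l]$. Conditioning additionally on $z$ does not change $v$, because $M_l$ is determined by $W$, $M_{l-1}$ and the background. Hence

$$\Big|\mathbb E\Big[g\sum_ia_iI_{i,1}\Big]\Big|=\big|\mathbb E[g\langle a,v\rangle]\big|\le\|g\|_2\,\|\langle a,v\rangle\|_2.$$

For a state $y$, let $\Sigma_{W,y}$ be the second moment matrix of $v$ when the period starts in $y$ and the extra arrivals are $W$. Jensen's inequality gives $\Sigma_{W,y}\preceq\beta\,\mathrm{Id}\preceq2\,\mathrm{Id}$, and (3) gives $\operatorname{tr}\Sigma_{W,y}\lesssim s$. Given $(W,M_{l-1})$, the vectors $a$ and $v$ are independent. Thus

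$$\mathbb E\langle a,v\rangle^2=\mathbb E\big[a^\top\Sigma_{W,M_{l-1}}a\big]\le\mathbb E\max_ya^\top\Sigma_{W,y}\,a.$$

Now condition on $W$ alone. Hoeffding's lemma gives $\mathbb Ee^{\langle x,a\rangle}\le e^{2|x|^2}$ for all vectors $x$. Let $\xi$ be a standard Gaussian vector, and write $\Sigma=\Sigma_{W,y}$. Then

$$\mathbb Ee^{a^\top\Sigma a/32}=\mathbb Ee^{\langle\Sigma^{1/2}\xi,\,a\rangle/4}\le\mathbb Ee^{\xi^\top\Sigma\xi/8}=\det(\mathrm{Id}-\Sigma/4)^{-1/2}\le e^{\operatorname{tr}\Sigma/4}=e^{O(s)}.$$

Sum over the $2^{O(s)}$ states $y$ and apply Jensen's inequality. This gives $\mathbb E\max_ya^\top\Sigma_{W,y}a\lesssim s$. So the first term of (12) is also $O(\sqrt s\,\|g\|_2)$, which proves (9). $\square$

### D.4 Proof of Theorem 1

For the upper bound, apply Theorem 4 with $w=\min\{k,\lfloor s/C_1\rfloor\}$. If $C_1$ and then $C_0$ are large enough, the algorithm fits in $s$ bits, $w\ge2$ and $w\asymp\bar s$. When $w=k$, the term $k/(w\varepsilon^2)$ is absorbed by $\varepsilon^{-2}\log^2k$.

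For the lower bound, the third term follows from the usual two-point argument. Give one symbol mass $1-q$ and spread mass $q$ evenly over the others. The choices $q=\frac12$ and $q=\frac12+3\varepsilon/\log k$ have entropies more than $2\varepsilon$ apart. Their relative entropy is $O(\varepsilon^2/\log^2k)$, so $n\gtrsim\varepsilon^{-2}\log^2k$.

Theorem 7 gives the first term. Theorem 8 gives the second term when $s\varepsilon^2$ is below a small absolute constant. Otherwise

$$\frac k{s\varepsilon^2}\lesssim\frac k{\varepsilon\sqrt s}\lesssim\frac k{\varepsilon\log\bar s},$$

and the second term follows from the first. $\square$
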